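# A Sharp Threshold for Exact Reconstruction from Finitely Many Radial Fourier Lines by Nonconvex Total Variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reconstruction of a piecewise constant image from finitely many radial Fourier lines is studied in the continuum, for total variation augmented by a concave penalty. The edges of the image are analytic curves which may cross. Exact recovery is shown to be governed by an explicit number $Q$ attached to each crossing. If $Q<1$ at every crossing, finitely many generic lines make the image the unique global minimizer, and the recovery is stable under noise. If $Q>1$ at one crossing, the image is not even a local minimizer, however many generic lines are measured. Total variation always has $Q>1$, while a sufficiently concave penalty has $Q<1$. In particular, the continuum Shepp–Logan phantom is recovered exactly by the nonconvex model and not by total variation.

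## 1. Introduction

The radial sampling problem is to recover an image $u$ from its Fourier transform on finitely many lines $\mathbb R\theta_1,\dots,\mathbb R\theta_L$. By the Fourier slice theorem, the data are the projections
$$R_\theta u(t)=\int u(t\theta+s\theta^\perp)\,ds,\qquad \theta=\theta_1,\dots,\theta_L\in S^1.$$
Let $B$ be an open disc and $\mathcal V$ the space of functions in $BV(\mathbb R^2)$ that vanish outside $B$. The total variation (TV) model is
$$\min_{v\in\mathcal V}\{|Dv|(\mathbb R^2):R_{\theta_l}v=R_{\theta_l}u,\ l\le L\}.\tag{1.1}$$

Candès, Romberg and Tao [5] observed that its discrete version reconstructs the Shepp–Logan phantom from 22 lines. Nonconvex penalties do better in experiments. Chartrand [6] needed 10 lines, and Storath et al. [15] obtained an almost perfect result from 7 projections.

The available theory does not explain this difference. The guarantees in [5, 13] concern individually sampled frequencies. For whole projections, the bound in [2] grows with the wavelet sparsity, and hence with the resolution. In the continuum, Holler and Wirth [11] prove exact recovery of images with horizontal and vertical edges by anisotropic TV. De Castro, Duval and Petit [8] prove stability of curved edges under a source condition. All these results concern convex penalties.

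Cui and Fan [7] add to the convex penalty a term $\beta\varphi$, where $\varphi(t)=\alpha|t|/(1+\alpha|t|)$; see also [14]. They report that this improves on TV for radial sampling. Their recovery conditions, stated for vectors and matrices, are however more restrictive than the convex ones. This leaves the question whether the added term recovers anything that TV cannot.

We answer it for the rotation-invariant continuum form of their model. Write $Dv=\tilde Dv+(v^+-v^-)\nu_v\mathcal H^1|_{J_v}$, where $\tilde Dv$ is the diffuse part and $v^+>v^-$ are the traces on the jump set [3]. Put
$$F(v)=|\tilde Dv|(\mathbb R^2)+\int_{J_v}\psi(v^+-v^-)\,d\mathcal H^1,\qquad \psi(t)=\frac{t+\beta\varphi(t)}{1+\alpha\beta}.\tag{1.2}$$
As on a pixel grid, a sharp edge is charged through $\psi$, and gradual variation is charged at the slope $\psi'(0)$. The model is
$$\min_{v\in\mathcal V}\{F(v):R_{\theta_l}v=R_{\theta_l}u,\ l\le L\}.\tag{1.3}$$
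More generally, we allow any concave $\psi\in C^2[0,\infty)$ with $\psi(0)=0$, $\psi'(0)=1$ and $\inf\psi'>0$. The choice $\psi(t)=t$ gives (1.1).

A *phantom* is a finite sum $u=\sum_i\pm a_i1_{E_i}$ with $a_i>0$, where the $E_i$ are bounded by regular real-analytic Jordan curves $\Gamma_i\subset B$. We assume that two edges $\Gamma_i,\Gamma_j$ meet only transversally and that no three pass through one point. Let $\Gamma=\bigcup\Gamma_i$, let $\nu_i$ be the unit normal pointing to the side where $u$ is larger, and let $q_i=\psi'(a_i)$.

At a crossing of $\Gamma_i$ and $\Gamma_j$, let $\omega$ be the angle between the two normals, and let $z$ solve $z\cdot\nu_i=q_i$, $z\cdot\nu_j=q_j$. Define
$$Q=|z|^2=\frac{q_i^2+q_j^2-2q_iq_j\cos\omega}{\sin^2\omega}.\tag{1.4}$$
For almost every sequence of directions, we prove the following.

1. If $\psi$ is strictly concave and $Q<1$ at every crossing, then $u$ is the unique solution of (1.3) for all large $L$.
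2. If $Q>1$ at some crossing, then $u$ is not a local minimizer of (1.3) for any $L$.

For TV, $Q=1/\cos^2(\omega/2)>1$. For (1.2) with $\beta>0$, $Q\to0$ as $\alpha\to\infty$. So for every phantom with a crossing, the nonconvex term reduces the required number of generic lines from infinite to finite.

Sect. 2 estimates the distance from a competitor to the phantoms with slightly displaced edges. Sect. 3 proves the two statements above, and Sect. 4 applies them to particular penalties. Sect. 5 concludes. A representation theorem for ridge functions is proved in the Appendix.

## 2. Calibration and Energy Analysis

In this section $\psi$ is strictly concave and $Q<1$ at every crossing. We first construct an approximate calibration, following the method of Alberti, Bouchitté and Dal Maso [1]. We then extract the edges of a competitor by maximal function truncation, as in the regularity theory of minimal surfaces [9]. The standard facts about $BV$ that we use (compactness, coarea, slicing and $\|w\|_2\le C|Dw|(\mathbb R^2)$) are in [3]. Constants depend only on $u,\psi,B$.

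Parametrize $\Gamma_i$ by arc length as $\gamma_i(s)$, with $\tau_i=\gamma_i'$ and $\nu_i'=\kappa_i\tau_i$. In a tube $|y|<y_0$ use the coordinates $x=\gamma_i(s)+y\nu_i(s)$, written $(s_i,y_i)$ when needed. Extend $\tau_i,\nu_i$ constantly in $y$.

There is a smooth compactly supported field $z$ with
$$\sup|z|<1,\qquad z\cdot\nu_i=q_i\ \text{ near }\Gamma_i.\tag{2.1}$$
Indeed, solve the two equations near each crossing, take $q_i\nu_i$ near other edge points and $0$ elsewhere, and use a partition of unity.

A *displacement* is a family $h=(h_i)$ of Lipschitz functions on the edges. It is *admissible* if $\|h\|_{W^{1,\infty}}:=\max(\|h\|_\infty,\|h'\|_\infty)\le\eta/2$, where $\eta$ is fixed below. Let $u_h$ be obtained from $u$ by moving $\Gamma_i$ to $\Gamma_i(h)=\{y=h_i(s)\}$. Then
$$Du_h=\sum_ia_i\,n\,\mathcal H^1|_{\Gamma_i(h)},\qquad n\,d\mathcal H^1=\big((1+\kappa_ih_i)\nu_i-h_i'\tau_i\big)ds.\tag{2.2}$$

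Near a crossing, $(y_i,y_j)$ are coordinates. For small $\eta$, the contraction principle shows that each crossing gives exactly one crossing of the displaced edges, and there are no others. Let $d(x)$ be the distance to the displaced crossings, and $\rho_i(s)$ the distance to their parameters on $\Gamma_i$, both truncated at $1$. Put
$$\xi_i=\frac{y-h_i(s)}{\eta\rho_i(s)},\qquad \Lambda_i=\{|\xi_i|<3\},\qquad Z(h)=\bigcup_i\{1\le|\xi_i|\le2\}.$$

Near a displaced crossing $p$, the points of $\Lambda_i$ satisfy $|y_i(x)-y_i(p)|\le C\eta|x-p|$. We can therefore fix $\eta$ so small that, for all admissible $h$, the $\Lambda_i$ are disjoint subsets of $B$ on which $z\cdot\nu_i=q_i$. On $\Lambda_i$, the functions $\rho_i$ and $d$ are comparable. On each component of $\Lambda_i$, $u_h$ equals a constant $b$ where $\xi_i<0$ and $b+a_i$ where $\xi_i>0$. Since $|h'|\le\eta/2$, we also have, for a constant $b_p$,
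$$u_h=b_p+a_i1_{\{y_i>y_i(p)\}}+a_j1_{\{y_j>y_j(p)\}}\quad\text{on }Z(h)\text{ near }p.\tag{2.3}$$

**Proposition 2.1.** *Fix $r<1$. There are $c>0$ and an even, compactly supported Lipschitz function $K$ with $K(0)=1$ such that the following holds for $a\in\{a_i\}$, $|z|\le r$, unit vectors $\nu,n$ and $t<t'$.*

*(1) The function $\zeta^0=Kz$ satisfies $|\zeta^0|\le1-c$ and $\psi(t'-t)-|\int_t^{t'}\zeta^0|\ge c(t'-t)$.*

*(2) Suppose that $z\cdot\nu=q:=\psi'(a)$. Put $\sigma=\psi(a)/a$, $K_a=K+K(\cdot-a)$ and*
$$\zeta^1=K_az+(1-K_a)1_{[0,a]}\sigma\nu.$$
*Then $\zeta^1$ is Lipschitz, $|\zeta^1|\le1-c$, $\zeta^1(0)=\zeta^1(a)=z$, $\int_0^a\zeta^1=\psi(a)\nu$, and*
$$\psi(t'-t)-n\cdot\int_t^{t'}\zeta^1\ge c(t'-t)\min\{1,\ t^2+(t'-a)^2+|n-\nu|^2\}.\tag{2.4}$$

**Proof.** Strict concavity gives $0<q<\sigma<1$, so we may assume $r\ge\sigma$. Choose $\varepsilon>0$ with $r':=(1+2\varepsilon)r<1$. Take an even Lipschitz function $K_0$, supported in $[-1,1]$, with
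$$K_0(0)=1,\qquad-\varepsilon\le K_0(t)\le1-|t|\ \text{ on }[-1,1],\qquad\int_0^1K_0=0.$$
Let $K=K_0(\cdot/\lambda)$, where $\lambda\le\delta<a/2$. We choose first $\delta$ and then $\lambda$ small. The stated identities and the Lipschitz property are immediate, and $|\zeta^0|,|\zeta^1|\le r'$. The last bound proves both integral inequalities for $t'-t\le\delta_0$, where $\delta_0$ is fixed with $\psi(\delta_0)>r'\delta_0$.

Next let $t=p$ and $t'=a-p'$, with $|p|+|p'|<\delta$. By symmetry,
$$I:=\int_t^{t'}\zeta^1=\psi(a)\nu-\int_0^p\zeta^1-\int_0^{p'}\zeta^1.$$
Put $m(p)=\int_0^{|p|}(1-K)\ge p^2/(2\delta)$. Then $\nu\cdot\int_0^p\zeta^1$ equals $qp+(\sigma-q)m(p)$ for $p\ge0$, and $qp+qm(p)$ for $p<0$. The component of $I$ orthogonal to $\nu$ is at most $|p|+|p'|$, and $I\cdot\nu\ge\psi(a)/2$. Hence
$$|I|\le\psi(a)-q(p+p')-(c_1/\delta-C)(p^2+p'^2),$$
with $c_1,C$ independent of $\delta,\lambda$. By Taylor's formula, $\psi(t'-t)-|I|\ge p^2+p'^2$ for small $\delta$. Moreover,
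$$|I|-n\cdot I=\tfrac12|I|\,\big|n-I/|I|\big|^2,\qquad \big|I/|I|-\nu\big|\le C(|p|+|p'|).$$
This proves (2.4) in the present range.

Finally, $\int_t^{t'}\zeta^0=O(\lambda)$ and $\int_t^{t'}\zeta^1=\sigma\,|[t,t']\cap[0,a]|\,\nu+O(\lambda)$. We have $\psi(t'-t)>\sigma|[t,t']\cap[0,a]|$ unless $(t,t')=(0,a)$. By compactness and $\inf\psi'>0$, the difference is at least $c_\delta(t'-t)$ when $t'-t\ge\delta_0$ and $|t|+|t'-a|\ge\delta$. A small $\lambda$ settles all remaining cases. ∎

For $v\in\mathcal V$ and admissible $h$, put $w=v-u_h$ and
$$\mathcal E(v,h)=\sum_i\Big|\int\kappa_ih_i\,ds\Big|+\|w\|_1+\int_{Z(h)}\frac{\min(w^2,1)}{d}\,dx.$$
Let $G_i$ be the set of points of $J_v\cap\{|\xi_i|<2\}$ at which
$$|v^--b|\le a_i/20,\qquad|v^+-b-a_i|\le a_i/20,\qquad\nu_v\cdot\nu_i\ge1/2.$$

**Proposition 2.2.** *If $F(v)\le F(u)$, then*
$$|Dv|\Big(\mathbb R^2\setminus\bigcup_iG_i\Big)+\sum_i\int_{G_i}|\nu_v-\nu_i|^2d\mathcal H^1\le C\mathcal E(v,h).\tag{2.5}$$

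**Proof.** Take a Lipschitz function $\chi$ with values in $[0,1]$, equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$. Let $\chi_i=\chi(\xi_i)$, extended by zero. Let $\zeta_i^1(x,\cdot)$ be the profile of Proposition 2.1 for $a_i,z(x),\nu_i(x)$. Define
$$\zeta(x,t)=\sum_i\chi_i\,\zeta_i^1(x,t-b)+\Big(1-\sum_i\chi_i\Big)K(t-u_h(x))\,z(x).$$
This field is bounded and locally Lipschitz away from the displaced crossings.

The gradient $\nabla\chi_i$ is supported in $Z(h)$ and bounded by $C/d$. In $\operatorname{div}_x\zeta$ it multiplies the difference of the two profiles. This difference is Lipschitz and compactly supported in $t$, and it vanishes at $t=u_h(x)$. All other terms of the divergence are bounded. Thus
$$\Big|\int_{u_h(x)}^{v(x)}\operatorname{div}_x\zeta\,dt\Big|\le C|w|+C1_{Z(h)}\frac{\min(w^2,1)}d.\tag{2.6}$$

By the coarea formula, with $v$ taken in its precise representative,
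$$\mathcal C(v):=\int_{\mathbb R}\!\int\zeta(x,t)\cdot dD1_{\{v>t\}}\,dt=\int\zeta(x,v)\cdot d\tilde Dv+\int_{J_v}\nu_v\cdot\int_{v^-}^{v^+}\zeta\,dt\,d\mathcal H^1.$$
Proposition 2.1 shows that the left side of (2.5) is at most $C(F(v)-\mathcal C(v))$. By (2.2),
$$\mathcal C(u_h)=F(u)+\sum_i\psi(a_i)\int\kappa_ih_i\,ds.$$
Since $\zeta(\cdot,t)$ is bounded, belongs to $W^{1,1}$ and is continuous off a finite set, we may integrate by parts:
$$\mathcal C(u_h)-\mathcal C(v)=\int\!\int_{u_h(x)}^{v(x)}\operatorname{div}_x\zeta\,dt\,dx.$$
Now use (2.6) and $F(v)\le F(u)$. ∎

We measure the distance from $v$ to $u$ by
$$\Delta(v)=\inf\big\{\|h\|_{H^1}^2+|D(v-u_h)|(\mathbb R^2):\|h\|_{W^{1,\infty}}\le\eta/4\big\}.$$

**Theorem 2.1.** *If $v\in\mathcal V$ and $F(v)\le F(u)$, then for every admissible $h$,*
$$\Delta(v)\le C\big(\|h\|_2^2+\mathcal E(v,h)\big).\tag{2.7}$$

**Proof.** Write $\mathcal E=\mathcal E(v,h)$. Since $\Delta(v)\le|D(v-u)|(\mathbb R^2)\le C$, we may assume that $\|h\|_2^2+\mathcal E$ is small. We work on one edge and omit its index.

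*Step 1: boundary values.* On the arcs between crossing parameters, integration by parts gives the Hardy inequality
$$\int|f|\,ds\le C\int\rho|f|\,ds+C\int\rho\,d|Df|.$$
Apply it to $w$ along the curves $\xi=\text{const}$, and integrate over $2<|\xi|<3$. In that region $Dw=Dv$, there are no points of $\bigcup G_i$, and the area element is comparable to $\rho\,ds\,d\xi$. By (2.5), there is $\xi_0\in(2,3)$ such that the traces on $y_\pm=h\pm\xi_0\eta\rho$ satisfy $\int|w(s,y_\pm(s))|\,ds\le C\mathcal E$.

*Step 2: slices.* Let $m(s)$ be the sum of $|w(s,y_-)|$, $|w(s,y_+)|$ and the variation of $v(s,\cdot)$ on $(y_-,y_+)$ outside $G$. Then $\int m\,ds\le C\mathcal E$.

Let $N(s)$ be the number of points of $G$ on this slice. Each is an upward jump of size between $0.9a$ and $1.1a$, and the sum of these jumps differs from $a$ by at most $m(s)$. So $N\le C(1+m)$, and $N=1$ on $S=\{m<a/3\}$. Also $|S^c|\le C\mathcal E$. Since $\nu_v\cdot\nu\ge1/2$ on $G$, the length of $G$ over any parameter set $A$ is comparable to $\int_AN$. In particular, its length over $S^c$ is at most $C\mathcal E$.

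For $s\in S$ let $y^*(s)$ be the position of the jump. On the slice, $v$ is within $m(s)$ of $b+a1_{\{y>y^*(s)\}}$. Hence $\int_S|y^*-h|\le C\|w\|_1$.

*Step 3: Lipschitz approximation.* Let $T$ be smooth, equal to $0$ below $a/3$ and to $1$ above $2a/3$. Define $f=T(v-b)$ between $y_-$ and $y_+$, $f=0$ below $y_-$, and $f=1$ above $y_+$. By (2.5) and Step 1, $Df$ differs from $\nu_v\mathcal H^1|_G$ in the tube by a measure of mass at most $C\mathcal E$. Therefore
$$H(s)=y_0-\int_{-y_0}^{y_0}f(s,y)\,dy$$
equals $y^*$ on $S$ and satisfies
$$|DH|\le g\,ds+\mu,\qquad\|g\|_2^2+\|\mu\|\le C\mathcal E.$$
Here $g(s)=C1_S(s)|\nu_v-\nu|(s,y^*(s))$ and $\mu$ is a positive measure.

Remove from $S$ the set where the uncentred maximal function of $|DH|$ exceeds $\eta/4$, and call the rest $S'$. The $L^2$ and weak $L^1$ maximal inequalities give $|(S')^c|\le C\mathcal E$. Up to a null set, $H|_{S'}$ is $\eta/4$-Lipschitz. Let $h^*$ be an extension with the same Lipschitz constant.

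Almost everywhere on $S'$ we have $|(h^*)'|\le\min(\eta/4,\,g+d\mu/ds)$. Hence $\|(h^*)'\|_2^2\le C\mathcal E$. By Step 2, $\|h^*\|_\infty\le C(\mathcal E^{1/2}+\|h\|_2)\le\eta/4$.

*Step 4: comparison.* Over $S'$, the sets $G$ and $\Gamma(h^*)$ coincide. Their normals agree almost everywhere there, and the jump of $v$ differs from $a$ by at most $m(s)$. The remaining parts of both sets have length at most $C\mathcal E$. Summing over the edges and using (2.5), we obtain $|D(v-u_{h^*})|(\mathbb R^2)\le C\mathcal E$. ∎

## 3. Recovery Guarantees

In this section we show that the measurements make the right side of (2.7) small compared with the left side, which forces recovery. We then construct an invisible descent direction when $Q>1$.

### 3.1. Recovery below the Threshold

Parametrize an ellipse (circles included) as an affine image of $(\cos s,\sin s)$. The endpoints of chords with normal $\theta$ are exchanged by $s\mapsto c(\theta)-s$, where $c:S^1/\{\pm1\}\to\mathbb R/2\pi\mathbb Z$ is a diffeomorphism.

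**Definition 3.1.** A sequence $\Theta=(\theta_l)$ is *generic* for $u$ if it is dense in $S^1/\{\pm1\}$ and the following holds for every edge that is an ellipse. For all $M\ge2$ and distinct indices $l_0,\dots,l_M$, the numbers $t_m=c(\theta_{l_0})-c(\theta_{l_m})\in(-\pi,\pi]$, $1\le m\le M$, are nonzero and
$$\inf_{j\ge1}\ j^{2/(M-1)}\max_{2\le m\le M}\operatorname{dist}(jt_m/t_1,\mathbb Z)>0.\tag{3.1}$$

Independent uniform directions are almost surely generic. Indeed, given $\theta_{l_0},\theta_{l_1}$, the maximum is almost surely positive, and it is below $j^{-2/(M-1)}$ with probability $O(j^{-2})$. The Borel–Cantelli lemma applies. If no edge is an ellipse, every dense sequence is generic.

Call a line *regular* if it is nowhere tangent to an edge. Let $\mathcal X$ be the space of families $f=(f_i)$ with $f_i\in H^\sigma(\Gamma_i)$ for some $\sigma>0$. A *regular ridge function* is a function $g(x\cdot\theta)$ with $\theta\in\Theta$, where $g$ has compact support, lies in $H^\sigma(\mathbb R)$ for some $\sigma>0$, and all lines $\{x\cdot\theta=t\}$ with $t\in\operatorname{supp}g$ are regular.

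**Proposition 3.1.** *If $\Theta$ is generic, every $f\in\mathcal X$ agrees almost everywhere on $\Gamma$ with a finite sum of regular ridge functions.*

The proof is in the Appendix.

**Proposition 3.2.** *If $\Phi$ is a regular ridge function and $h$ is admissible, then*
$$\Big|\int\Phi\,(u_h-u)\,dx+\sum_ia_i\int_{\Gamma_i}\Phi h_i\,ds\Big|\le C_\Phi\|h\|_{H^1}^2.$$

**Proof.** We may assume that $\varepsilon=\|h\|_\infty\le C\|h\|_{H^1}$ is small. The contribution of one edge to the first integral is
$$-a\int\!\int_0^{h(s)}\Phi(\gamma(s)+y\nu(s))(1+\kappa y)\,dy\,ds.\tag{3.2}$$
By regularity, we can substitute $s=S(r,y)$, where $(\gamma(S)+y\nu(S))\cdot\theta=\gamma(r)\cdot\theta$. Here $S=r+O(y)$ and $\partial_rS=1+O(y)$. Then (3.2) becomes
$$-a\int\Phi(\gamma(r))\int_{-\varepsilon}^{\varepsilon}\big(1_{\{y<h(S(r,y))\}}-1_{\{y<0\}}\big)(1+O(\varepsilon))\,dy\,dr.$$
The inner integral is $h(r)+O\big(\varepsilon^2+\int_{|s-r|\le C\varepsilon}|h'|\,ds\big)$. The error has $L^2$ norm $O(\varepsilon^2+\varepsilon\|h'\|_2)$, and $\Phi\circ\gamma\in L^2$. ∎

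**Theorem 3.1** (crossing condition for exact and stable recovery). *Let $\psi$ be strictly concave, let $u$ be a phantom with $Q<1$ at every crossing, and let $\Theta$ be generic for $u$. There are finite $L$ and $C$ such that every $v\in\mathcal V$ with $F(v)\le F(u)$ satisfies*
$$\|v-u\|_1\le C\Big(\sum_{l=1}^L\|R_{\theta_l}(v-u)\|_2\Big)^{1/2}.\tag{3.3}$$
*In particular, $u$ is the unique solution of (1.3) for this and every larger $L$.*

**Proof.** Otherwise there are $v_k\in\mathcal V$ with $F(v_k)\le F(u)$ and
$$\|v_k-u\|_1>k\,\delta_k^{1/2},\qquad\delta_k=\sum_{l\le k}\|R_{\theta_l}(v_k-u)\|_2.\tag{3.4}$$
The $v_k$ are bounded in $BV$, so $\delta_k\to0$. If $\Phi$ is a finite sum of ridge functions with normals in $\Theta$ and profiles in $L^2_{\rm loc}$, then
$$\Big|\int\Phi\,(v_k-u)\Big|\le C_\Phi\delta_k\quad\text{for large }k.\tag{3.5}$$
Every polynomial is such a sum. By compactness, $v_k\to u$ in $L^1$.

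Put $\Delta_k=\Delta(v_k)$, which is positive since $v_k\ne u$. As $1/d$ is integrable on $B$, Theorem 2.1 with $h=0$ gives $\Delta_k\to0$. Choose $h^k$ and $w_k=v_k-u_{h^k}$ with
$$\|h^k\|_{W^{1,\infty}}\le\eta/4,\qquad\|h^k\|_{H^1}^2+|Dw_k|(\mathbb R^2)\le2\Delta_k.$$
Then $\|w_k\|_2\le C\Delta_k$ and $\|v_k-u\|_1\le C(\|h^k\|_2+\Delta_k)$. So (3.4) gives $\delta_k=o(\Delta_k)$. Below we pass to subsequences without comment.

*Step 1: the terms of lower order.* Let $f\in\bigoplus_iH^{1/4}(\Gamma_i)$. Propositions 3.1 and 3.2, together with (3.5), give $|\sum a_i\int f_ih_i^k|\le C_f\Delta_k$. By the uniform boundedness principle, $\|h^k\|_{H^{-1/4}}\le C\Delta_k$. Using (3.4) again, we get
$$\|h^k\|_2^2\le\|h^k\|_{H^{-1}}\|h^k\|_{H^1}\le C\Delta_k^{3/2},\qquad\delta_k=o(\Delta_k^{3/2}).\tag{3.6}$$

Let $h^k/\Delta_k\rightharpoonup h^\infty$ in $H^{-1/4}$ and $w_k/\Delta_k\to w^\infty$ in $L^1$. For a polynomial $\Phi$, expression (3.2) equals $-a\int\Phi h\,ds+O(\|h\|_2^2)$. Thus
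$$\int\Phi w^\infty=\sum_ia_i\langle h_i^\infty,\Phi\rangle.$$
By density this holds for all smooth $\Phi$. Testing away from $\Gamma$ gives $w^\infty=0$. Each $h_i^\infty$ is then supported at the crossings. It vanishes, because functions that are zero near a given finite set are dense in $H^{1/4}$. Consequently
$$\|h^k\|_2^2+\sum_i\Big|\int\kappa_ih_i^k\Big|+\|w_k\|_1=o(\Delta_k).\tag{3.7}$$

*Step 2: magnification of a crossing.* Fix a crossing $x_*$ and label its edges $1,2$. In Steps 2 and 3, $\tau_m,\nu_m$ denote the values at $x_*$. Let $p_k\to x_*$ be the displaced crossing, with parameters $s_m^k$. Put
$$W_k(x)=w_k(p_k+\Delta_kx),\qquad H_m^k(s)=\frac{h_m^k(s_m^k+\Delta_ks)-h_m^k(s_m^k)}{\Delta_k}.$$
Then $|DW_k|(\mathbb R^2)\le2$, and $W_k\to W$ in $L^1_{\rm loc}$, where $W\in L^2$ and $DW$ is finite. Also $H_m^k\to H_m$ locally uniformly, where $H_m(0)=0$, $|H_m'|\le\eta/4$ and $H_m'\in L^2$. Hence $v_k(p_k+\Delta_k\,\cdot)$ converges in $L^1_{\rm loc}$ to
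$$V=W+b+\sum_{m=1,2}a_m1_{\{\nu_m\cdot x>H_m(\tau_m\cdot x)\}},\tag{3.8}$$
where $b$ is the least value of $u$ near $x_*$.

Let $\mu_m$ be the derivative of the $m$-th indicator in the direction $\tau_m$. It is the image of $-H_m'(s)\,ds$ under $s\mapsto s\tau_m+H_m(s)\nu_m$. For $\theta\ne\pm\nu_1,\pm\nu_2$ define
$$I(\theta,g)=\int g(x\cdot\theta)\,\theta\cdot dDW+\sum_{m=1,2}\frac{a_m}{\tau_m\cdot\theta}\int g(x\cdot\theta)\,d\mu_m.$$
We have $|H_m(s)-H_m(s')|\le C|s-s'|^{1/2}$. So a strip of unit width with normal $\theta$ meets each graph in a parameter set of bounded diameter. It follows that $|I(\theta,g)|\le C\sup(1+t^2)|g(t)|$, locally uniformly in $\theta$. For $g\in C_c^\infty$, $I(\theta,g)$ is continuous in $\theta$.

We claim that $I=0$. By analyticity, only finitely many lines through $x_*$ are not regular. So it suffices to treat $g\in C_c^\infty$ and the normal $\theta_*$ of a regular line through $x_*$.

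Take $M$ distinct normals $\theta$ near $\theta_*$ that belong to $\Theta$ up to sign. The constants below do not depend on $M$ or on this choice. For each such $\theta$ put $g_k(x)=g((x-p_k)\cdot\theta/\Delta_k)$. Integration by parts and (3.6) give
$$\Big|\Delta_k^{-1}\int g_k\,\theta\cdot dD(v_k-u)\Big|\le C\Delta_k^{-3/2}\delta_k\to0.\tag{3.9}$$

The contribution of $w_k$ to (3.9) is $\int g(x\cdot\theta)\,\theta\cdot dDW_k$. Outside a large disc, the $M$ strips that support the integrands are disjoint. Use a cutoff equal to $1$ on that disc and weak convergence. The differences between these contributions and the corresponding terms of $I$ then have absolute values summing to at most $C+o(1)$.

The rest of (3.9) is a sum over the passages of the edges through the line $\{(x-x_*)\cdot\theta=0\}$. Consider a passage at $x'$, with tangent $\tau'$ and jump $a$. It contributes $a/\Delta_k$ times the difference of $\int g_k\,\theta\cdot n\,d\mathcal H^1$ over the displaced and the original arc.

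Since $\theta^\perp\cdot n\,d\mathcal H^1=\pm d(x\cdot\theta)$, the integral $\int g_k\,\theta^\perp\cdot n\,d\mathcal H^1$ is the same on both arcs. We may therefore replace $\theta\cdot n$ by $(\tau'\cdot n)/(\tau'\cdot\theta)$.

Let $J_k$ be the parameter set where $g_k\ne0$ on the displaced arc. It shrinks to the parameter of $x'$. For $s,s'\in J_k$, transversality gives
$$c|s-s'|\le C\Delta_k+(2\Delta_k|s-s'|)^{1/2},$$
so $\operatorname{diam}J_k\le C\Delta_k$. The same holds on the original arc. By (2.2), the passage contributes
$$-\frac{a}{(\tau'\cdot\theta)\Delta_k}\int_{J_k}g_k\,(h^k)'\,ds+o(1).$$

For the two passages at $x_*$, the same estimate places $J_k$ within $C\Delta_k$ of $s_m^k$. Their contributions converge to the terms of $I$ that contain $\mu_m$. Any other passage contributes at most $C(\Delta_k^{-1}\int_{J_k}|(h^k)'|^2)^{1/2}+o(1)$. There are at most $CM$ other passages. Their sets $J_k$ are eventually disjoint, because the $M$ lines meet only at $x_*$. By the Cauchy–Schwarz inequality,
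$$\sum_\theta|I(\theta,g)|\le C\sqrt M.$$
Letting the $M$ normals tend to $\theta_*$ gives $|I(\theta_*,g)|\le C/\sqrt M$. As $M$ is arbitrary, the claim follows.

*Step 3: the limit is a translated cross.* Consider
$$S=\partial_{\tau_1}\partial_{\tau_2}V=\partial_{\tau_1}\partial_{\tau_2}W+a_1\partial_{\tau_2}\mu_1+a_2\partial_{\tau_1}\mu_2.$$
Let $\hat f\in C_c^\infty$ be supported off the lines $\mathbb R\nu_1$ and $\mathbb R\nu_2$. Fourier inversion in polar coordinates gives $f(x)=\int g_\theta(x\cdot\theta)\,d\theta$. The $g_\theta$ are bounded in the Schwartz space and vanish for $\theta$ near $\pm\nu_m$.

On almost every line of a given direction, $W$ tends to zero at both ends. Hence $\int g(x\cdot\theta)\,\theta^\perp\cdot dDW=0$ for bounded continuous $g$, and
$$\langle S,f\rangle=-\int(\tau_1\cdot\theta)(\tau_2\cdot\theta)\,I(\theta,g_\theta')\,d\theta=0.$$
So $\hat S$ is supported on two lines. Every mollification of $S$ lies in $L^2$, because $W$ and $H_m'$ do. Therefore $S=0$, and
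$$V=A_1(\nu_1\cdot x)+A_2(\nu_2\cdot x),\qquad A_m\in BV_{\rm loc}(\mathbb R).$$

Let $J$ be a bounded interval. For large $s_0$, the half-strip $\{\tau_1\cdot x>s_0,\ \nu_1\cdot x\in J\}$ misses the second graph in (3.8). Off the two graphs, $\partial_{\tau_2}V=\partial_{\tau_2}W$ has finite mass. Hence
$$\int_{s_0}^\infty|DA_1|\big(J\setminus\{H_1(s)\}\big)\,ds<\infty.$$
This forces the restriction of $DA_1$ to $J$ to be concentrated at one point. Since $J$ is arbitrary, $DA_1$ is a multiple of a Dirac mass, and likewise $DA_2$.

Thus $V$ is constant on the four quadrants of a cross with some centre $p$. As $W\in L^2$, formula (3.8) identifies the four constants:
$$V=b+\sum_{m=1,2}a_m1_{\{\nu_m\cdot(x-p)>0\}}.\tag{3.10}$$

*Step 4: recentring.* Put $\tilde p_k=p_k+\Delta_kp$ and
$$c_m^k=y_m(\tilde p_k)-h_m^k(s_m(\tilde p_k))=O(\Delta_k).$$
Add to $h_m^k$ the piecewise linear function that equals $c_m^k$ for $|s-s_m^k|\le R_0\Delta_k$ and $0$ for $|s-s_m^k|\ge2R_0\Delta_k$. Do this at every crossing. For a large fixed $R_0$, the resulting displacement $\tilde h^k$ is admissible and has its crossings at the points $\tilde p_k$.

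The image $u_{h^k}$ changes by a bounded amount on discs of radius $O(\Delta_k)$. So (3.7) remains true for $\tilde h^k$ and $\tilde w_k=v_k-u_{\tilde h^k}$, and $\|\tilde w_k\|_2\le C\Delta_k$.

By (2.3) and (3.10), the magnification of $\tilde w_k1_{Z(\tilde h^k)}$ at each crossing tends to zero in $L^1_{\rm loc}$. Consider the integral $\int_{Z(\tilde h^k)}\min(\tilde w_k^2,1)/d$. For any fixed $R$, its part over $\{d\le R\Delta_k\}$ is $o(\Delta_k)$ by dominated convergence. The remaining part is at most $\|\tilde w_k\|_2^2/(R\Delta_k)\le C\Delta_k/R$. Hence the integral is $o(\Delta_k)$.

Theorem 2.1, applied with $\tilde h^k$, now gives $\Delta_k=o(\Delta_k)$. This is a contradiction. ∎

**Remark 1.** Suppose that the data $f_l$ satisfy $\sum_{l\le L}\|f_l-R_{\theta_l}u\|_2\le\epsilon$. By (3.3), any minimizer of $F$ subject to $\sum_{l\le L}\|f_l-R_{\theta_l}v\|_2\le\epsilon$ is within $C\sqrt{2\epsilon}$ of $u$ in $L^1$.

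**Remark 2.** If no edge is an ellipse, the theorem applies to the mask of $2^j$ equally spaced lines for all large $j$.

### 3.2. Failure above the Threshold

We need a right inverse for finitely many projections. Related closed range theorems in $L^p$ are in [4].

**Proposition 3.3.** *Let $\theta_1,\dots,\theta_L$ be pairwise nonparallel. There is $C_0$ with the following property. If $w\in BV$ is supported in a disc of radius $r$, there is a bounded $\bar w\in BV$, supported in the concentric disc of radius $C_0r$, with the same $L$ projections and*
$$|D\bar w|(\mathbb R^2)\le C_0A,\qquad A=\sum_l|DR_{\theta_l}w|(\mathbb R).$$

**Proof.** By scaling we may take the unit disc. Fix $\chi\in C_c^\infty(-1,1)$ with integral $1$, and put
$$f_0(x)=\sum_l(R_{\theta_l}w)(x\cdot\theta_l)\,\chi(x\cdot\theta_l^\perp).$$
This function is bounded and has variation at most $CA$. Its $l$-th term has the required projection for $\theta_l$. The other projections of that term are convolutions of rescaled copies of $R_{\theta_l}w$ and $\chi$. Hence $w-f_0$ has smooth projections, with $C^j$ norms at most $C_jA$.

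Suppose that $e=w-f_{m-1}$ has such projections and that the first $m-1$ of them vanish. A distribution supported in a disc and annihilated by $R_\theta$ is the $\theta^\perp$-derivative of a distribution supported in that disc. Also $R_{\theta'}\partial_{\theta^\perp}=(\theta^\perp\cdot\theta')\,\partial_tR_{\theta'}$. Therefore $e=Pe'$, where $P=\prod_{l<m}\partial_{\theta_l^\perp}$ and $e'$ is supported in the same disc as $e$.

The projection $R_{\theta_m}e'$ is an iterated primitive of a multiple of $R_{\theta_m}e$, so it satisfies bounds of the same kind. Put
$$f_m=f_{m-1}+P\big[(R_{\theta_m}e')(x\cdot\theta_m)\,\chi(x\cdot\theta_m^\perp)\big].$$
The first $m$ projections of $w-f_m$ vanish, and the bounds persist. Take $\bar w=f_L$. ∎

**Theorem 3.2** (sharpness of the crossing condition). *Let $\psi$ be concave, possibly linear, and suppose that $Q>1$ at a crossing $x_*$ of the phantom $u$. Let $\theta_1,\dots,\theta_L$ be any directions not parallel to the two edge normals at $x_*$. Then there is a bounded $w\in\mathcal V$, supported in any prescribed neighbourhood of $x_*$, such that $R_{\theta_l}w=0$ for all $l$ and*
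$$F(u+tw)\le F(u)-t\quad\text{for all small }t>0.$$

**Proof.** Take $x_*=0$, label the two edges $1,2$, and discard parallel repetitions among the directions. For bounded $w\in\mathcal V$ put
$$F'(w)=|Dw|(\mathbb R^2\setminus\Gamma)+\sum_iq_i\int_{\Gamma_i}[w]\,d\mathcal H^1,$$
where $[w]$ is the jump in the direction $\nu_i$. This functional is sublinear, and $|F'(w)|\le|Dw|(\mathbb R^2)$. Concavity gives $F(u+tw)\le F(u)+tF'(w)$ for small $t>0$.

Let $F_0'$ be the same functional for the cross $X$ formed by the two tangent lines. Let $z$ be the constant vector in (1.4). Since $\int z\cdot dDw=0$ for compactly supported $w$,
$$F_0'(w)=\int_{\mathbb R^2\setminus X}\big(d|Dw|-z\cdot dDw\big).$$
As $|z|>1$, there is a unit vector $n$ with $z\cdot n>1$ that is parallel to neither normal. On one quadrant $\Omega$ of $X$ we have $n\cdot x\le-c|x|$. Let $\chi$ increase smoothly from $0$ on $(-\infty,-2]$ to $1$ on $[-1,\infty)$. Then $f=1_\Omega\,\chi(n\cdot x)$ has compact support, and
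$$F_0'(f)=(1-z\cdot n)\int_\Omega\chi'(n\cdot x)\,dx<0.$$
Cut $f$ off smoothly in a small disc about $0$, which preserves this inequality, and put $w_0(x)=f(x)-f(-x)$. Then $w_0$ is odd, vanishes near $0$, is smooth up to the boundary in each quadrant, and satisfies $F_0'(w_0)<0$.

Define $Y$ near $0$ by $\nu_m(0)\cdot Y(x)=y_m(x)$ for $m=1,2$. This map straightens the two edges, and $DY(0)$ is the identity. Put
$$w_r(x)=r^{-1}w_0(Y(x)/r),\qquad w^\delta=\int_\delta^{r_0}w_r\,\frac{dr}r.$$
We have $F'(w_r)\to F_0'(w_0)$ as $r\to0$. For small $r_0$, sublinearity therefore gives
$$F'(w^\delta)\le-c\log(r_0/\delta).\tag{3.11}$$

Let $\theta$ be one of the measured directions. Then $R_\theta w_r(t)=\varrho(t/r,r)$, where $\varrho(\cdot,r)$ is the projection of $x\mapsto w_0(Y(rx)/r)$. The lines of integration are transversal to both edges, and the support avoids the crossing. Hence $\varrho$ is smooth up to $r=0$, with bounded support in its first variable. In particular, $\varrho(\cdot,r)-\varrho(\cdot,0)$ has total variation $O(r)$.

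Oddness gives $\varrho(0,0)=0$. So $P(t)=\int_0^t\varrho(s,0)\,ds/s$ has finite total variation, and
$$\int_\delta^{r_0}\varrho(t/r,0)\,\frac{dr}r=P(t/\delta)-P(t/r_0).$$
Thus the total variation of $R_\theta w^\delta$ is bounded uniformly in $\delta$.

Proposition 3.3 gives $\bar w^\delta$ with the same projections and uniformly bounded variation. The function $w=w^\delta-\bar w^\delta$ has zero projections and is supported in a disc of radius $Cr_0$. By (3.11), $F'(w)\le C-c\log(r_0/\delta)\le-1$ for small $\delta$. ∎

## 4. Examples

### 4.1. Total Variation and the Augmented Model

For the penalty (1.2),
$$q_i=\frac{1+\alpha\beta(1+\alpha a_i)^{-2}}{1+\alpha\beta}.$$

**Corollary 4.1.** *Let $u$ be a phantom with at least one crossing, and let the directions be independent and uniform. Almost surely, the following hold.*

*(1) The image $u$ is not a solution of (1.1) for any $L$.*

*(2) For every $\beta>0$ and every sufficiently large $\alpha$, it is the unique solution of (1.3) for all large $L$.*

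*(3) If $(1+\alpha\beta)\cos(\omega/2)\le1$ at some crossing, it is not a solution of (1.3) for any $L$.*

**Proof.** For (2), note that $q_i\to0$ as $\alpha\to\infty$, and apply Theorem 3.1. For (1) and (3), the identity $z\cdot(\nu_i+\nu_j)=q_i+q_j$ gives
$$\sqrt Q\ge\frac{q_i+q_j}{2\cos(\omega/2)}.$$
We have $q_i=1$ for TV and $q_i>1/(1+\alpha\beta)$ for $\alpha\beta>0$. So $Q>1$, and Theorem 3.2 applies. ∎

The Shepp–Logan phantom is a superposition of ten ellipses to which the corollary applies. One of its edges is a small circle centred on another edge, and these two cross at nearly a right angle. The failure of TV does not conflict with the experiment in [5], since the proof of Theorem 3.2 uses scales that a fixed grid need not resolve.

The restricted isometry analysis in [7] imposes $\alpha\beta\le1/20$. By (3), such parameters fail at every crossing with $\omega\ge36^\circ$. For two equal jumps $a$, the exact threshold is $\psi'(a)=\cos(\omega/2)$.

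### 4.2. The $\ell_p$ Penalty

For $0<p<1$, a continuum form of the penalty in [6] is $F_p(v)=\int_{J_v}(v^+-v^-)^p\,d\mathcal H^1$ if $\tilde Dv=0$, and $F_p(v)=\infty$ otherwise.

**Corollary 4.2.** *Let $u$ be any phantom, let $\Theta$ be generic for $u$, and let $M\ge\|u\|_\infty$. For all large $L$, $u$ is the unique minimizer of $F_p$ among the $v\in\mathcal V$ with $|v|\le M$ that match the first $L$ projections.*

**Proof.** Choose a strictly concave $\psi_0\in C^2[0,\infty)$ with $\psi_0(0)=0$ and $\inf\psi_0'>0$, such that $\psi_0\le t^p$ on $[0,2M]$ with equality on $[\min a_i,2M]$. We can make $\psi_0'(0)$ so large that $\psi=\psi_0/\psi_0'(0)$ has $Q<1$ at every crossing. Then $F_p\ge\psi_0'(0)F$ on the given class, with equality at $u$. Apply Theorem 3.1. ∎

## 5. Conclusions

For images built from analytic shapes, exact recovery from finitely many generic radial lines is decided at the crossings of the edges, and the threshold is $Q=1$. Total variation fails at every crossing. A sufficiently concave penalty gives exact and stable recovery.

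The results concern the continuum variational problem, and they do not show that a particular algorithm reaches its global minimizer. The number of lines depends on the image, and the compactness argument gives no explicit bound for it. The case $Q=1$, and images with corners or T-junctions, are not settled here.

## Appendix: Ridge Functions on the Edge Set

We prove Proposition 3.1. Following chains of chords in prescribed directions is a classical idea, used by John [12] and by Gardner and McMullen [10].

For $0<\sigma<1/2$, the space $H^\sigma$ is preserved by smooth changes of variable and by multiplication by indicators of intervals. Regular lines form an open set. By analyticity, all but finitely many lines through a given point are regular.

Let $\mathcal R\subset\mathcal X$ be the span of the restrictions of regular ridge functions. Call $x\in\Gamma$ *free* if it has a neighbourhood such that every $f\in\mathcal X$ supported there lies in $\mathcal R$. The set $\mathcal N$ of points that are not free is compact. By cutting $f$ into pieces, it suffices to prove $\mathcal N=\emptyset$. We use three observations.

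**(a)** *Suppose that $x$ is not a crossing, and that some line through $x$ is transversal to $\Gamma$ at $x$ and contains no other point of $\mathcal N$. Then $x$ is free.*

Rotate the line slightly about $x$ to make it regular, with normal in $\Theta$. A function supported near $x$ extends to a regular ridge function. The other pieces of its restriction to $\Gamma$ are supported near free points.

**(b)** *Suppose that a regular line with normal in $\Theta$ passes through two given arcs, and that all its other passages through edges are at free points. Let $\pi$ be the projection from the first arc to the second, parallel to this line. Then $f+f\circ\pi^{-1}\in\mathcal R$ for every $f\in\mathcal X$ supported on the first arc near the line.*

The same extension proves this.

**(c)** *Let $T$ be a local diffeomorphism of an arc that fixes $x$, with $|T'(x)|<1$. For either sign, every $f\in\mathcal X$ supported in a small interval about $x$ equals $g\mp g\circ T^{-1}$ for some $g\in\mathcal X$ supported there.*

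Take $g=\sum_{j\ge0}(\pm1)^jf\circ T^{-j}$. The terms decay geometrically in $L^2$ and grow at most geometrically in $H^\sigma$. By interpolation, the series converges in $H^{\sigma'}$ for some $\sigma'>0$.

Suppose that $\mathcal N\neq\emptyset$. Choose a point $o\notin\Gamma$ off the normal lines to the edges at the crossings. Let $x_0\in\mathcal N$ be farthest from $o$, and let $\ell_0$ be the line through $x_0$ perpendicular to $x_0-o$. Lines close to $\ell_0$ meet $\mathcal N$ only close to $x_0$.

*Case 1: $x_0$ is a crossing.* Then $\ell_0$ is transversal to both arcs, whose tangents we call $\tau_1,\tau_2$. Take two distinct regular lines through $x_0$, close to $\ell_0$, with normals $\theta,\theta'\in\Theta$. Applying (b) twice gives $f-f\circ T^{-1}\in\mathcal R$ on the first arc, where $T$ fixes $x_0$ and
$$T'(x_0)=\frac{(\tau_1\cdot\theta)(\tau_2\cdot\theta')}{(\tau_2\cdot\theta)(\tau_1\cdot\theta')}.$$
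This number is positive and different from $1$. After exchanging the lines if necessary, (c) applies. The same holds on the second arc. So $x_0$ is free, a contradiction.

*Case 2: $x_0$ is not a crossing.* By (a), $\ell_0$ is tangent to the edge at $x_0$. If the curvature vanished there, nearby edge points would be farther from $o$. Then $x_0$ would be isolated in $\mathcal N$, and (a) would apply to a slight rotation of $\ell_0$.

So there is a short, open, strictly convex arc $A\ni x_0$ such that the line through any two of its points meets $\mathcal N$ at most in those points. By (a), it suffices to find one free point in $A$.

For distinct $x_1,x_2,x_3\in A$, let $T$ be the composition of the projections parallel to $x_1x_2$, $x_2x_3$ and $x_3x_1$. It fixes $x_1$. With $\tau_j$ the tangent at $x_j$ and indices taken modulo $3$,
$$T'(x_1)=\prod_{j=1}^3\frac{\det(\tau_j,x_{j+1}-x_j)}{\det(\tau_{j+1},x_{j+1}-x_j)}<0.$$
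By the implicit function theorem, the triangle persists when its three directions are perturbed. Triangles with regular sides form an open dense set. Hence those with regular sides and normals in $\Theta$ are dense. For them, (b) gives
$$f+f\circ T^{\pm1}\in\mathcal R\quad\text{for }f\in\mathcal X\text{ supported near }x_1.\tag{A.1}$$
If $T'(x_1)\ne-1$ for some triangle, then (c), applied to $T$ or $T^{-1}$ for a nearby triangle, gives a free point.

Otherwise, fix $x_1,x_2$ and put $L_j(x)=\det(\tau_j,x-x_j)$ and $L_0(x)=\det(x_2-x_1,x-x_1)$. Differentiating along the arc at $x=x_3$ gives
$$\Big(\log\Big|\frac{L_j}{L_0}\Big|\Big)'=\frac{\det(\tau_j,x_2-x_1)\det(\tau_3,x_3-x_j)}{L_0L_j},\qquad j=1,2.$$
The quotient of these two expressions is $T'(x_1)=-1$. So $L_1L_2/L_0^2$ is constant on a subarc. By analyticity the whole edge lies on a conic, and it is therefore an ellipse.

Use the parameter $s$ of Definition 3.1, and fix a triangle for which (A.1) holds. Now $T$ is a reflection. So $\mathcal R$ contains functions of nonzero integral supported arbitrarily near $x_1$.

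Let $\theta^0\in\Theta$ be the normal of $x_1x_2$. There is an interval $J$ about $x_1$ such that all lines through $J$ with normal near $\theta^0$ are regular and pass through two points of $A$. Apply (b) to such a normal $\theta\in\Theta$ and to $\theta^0$. This gives
$$f-f(\cdot-t)\in\mathcal R,\qquad t=c(\theta^0)-c(\theta),\tag{A.2}$$
whenever $f\in\mathcal X$ and its translate are both supported in $J$.

Let $f\in H^\sigma$, with $0<\sigma<1/2$, be supported in the middle third of $J$. After subtracting an element of $\mathcal R$, we may assume $\int f\,ds=0$. Choose $M$ with $2/(M-1)\le\sigma/2$. Choose $M$ further normals in $\Theta$ so close to $\theta^0$ that their shifts $t_1,\dots,t_M$ are smaller than $|J|/10$ in absolute value.

By cutting and using (A.2) with $t_1$, a function supported in $J$ is determined modulo $\mathcal R$ by its periodization on $\mathbb R/t_1\mathbb Z$. On this circle, solve
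$$f=\sum_{m=2}^M\big(g_m-g_m(\cdot-t_m)\big)$$
by assigning each Fourier mode $j\ne0$ to an index $m$ that maximizes $\operatorname{dist}(jt_m/t_1,\mathbb Z)$. By (3.1), $g_m\in H^{\sigma/2}$. Restrict each $g_m$ to one period in the middle of $J$ and apply (A.2). This shows $f\in\mathcal R$, so $x_1$ is free. The contradiction completes the proof. ∎
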